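# Persistent Hidden Confounding Identifies Nonparametric Directed Cyclic Graphs from Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether instantaneous feedback can be recovered from longitudinal observational data when unmeasured confounders persist across visits. Such confounders make lagged outcomes invalid as instruments. We prove that their persistence is itself a source of identification. For unknown invertible structural equations whose errors form an unknown Markov process, all time-lagged counterfactuals are identified from as few as three visits, provided the error dynamics have no infinitesimal symmetry. This condition holds generically. One exclusive lag per outcome then identifies the cyclic graph and all mechanisms. For the sparsest graph of a non-cancelling system, one per cycle suffices. We also give an identification theorem that needs no genericity, and determine exactly which own-lag systems are unidentified under first-order linear autoregressive errors.

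**Keywords:** Causal discovery, Directed cyclic graph, Invalid instrument, Nonparametric identification, Unmeasured confounding.

## 1. Introduction

In many cohort studies, causal effects act faster than the data are collected. Viral load and depression may influence each other within weeks, while patients are seen twice a year. At the resolution of the study these effects are instantaneous, and their graph may contain cycles.

Jin et al. (2025) proposed to identify such graphs by using earlier measurements of the outcomes as instrumental variables. In a linear model with independent non-Gaussian errors, independent component analysis (ICA) determines the graph up to an equivalence class (Lacerda et al., 2008). Jin et al. showed that one instrument on each cycle selects a unique member, and they left nonlinear mechanisms and unmeasured confounding open. Confounding threatens the idea itself. A hidden cause such as poverty acts at the previous visit as well as the current one, so the lagged outcome depends on the current error. Example 15 shows that a linear system with no instantaneous edges can then imitate any cyclic graph.

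Existing theory does not cover this situation; see Ni (2026) for a review. With cycles and confounding, equivalence has been characterized for linear non-Gaussian models (Dai et al., 2026), whereas nonlinear methods recover Markov or interventional Markov equivalence classes (Mooij and Claassen, 2020; Sethuraman and Fekri, 2025). Mooij et al. (2011) treated two variables with independent additive errors. Nonparametric simultaneous equations have been identified from exogenous instruments that enter through an index (Matzkin, 2008; Berry and Haile, 2018).

Among dynamic models, Thams et al. (2024) used linearity and an exogenous instrument process, and Morioka et al. (2021) used conditionally independent innovations. Hu and Shum (2012) identified the law of motion of a latent Markov state from four or five periods, assuming that certain integral operators are injective. Two results are closest to ours. Ackerberg et al. (2022) allowed a scalar Markov error, but needed regressors that vary given the previous period's data, which a lagged outcome does not. Nasr-Esfahany et al. (2023) identified multivariate invertible mechanisms when an *observed* variable removes the confounding.

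In this paper, the variable that would remove the confounding is unobserved and is an unknown function of the history. Our approach starts by fixing the recent outcomes and varying the older ones, which produces a family of predictive distributions. Changing the recent outcomes moves this entire family by one transformation of the outcome space, and that transformation is their causal effect. If the family has no symmetry, only one transformation fits. Identification up to symmetries of the dynamics also appears in representation learning (Ahuja et al., 2022).

We make three contributions. First, we prove a counterpart of the theorem of Jin et al. without linearity, non-Gaussianity, causal sufficiency or exogenous instruments (Theorem 7). Second, when each outcome's oldest lag enters only its own equation, with unrestricted range, we show that every system with bounded, nondegenerate error dynamics is identified (Theorem 14). Third, we classify the failures for the standard unbounded case of linear autoregressive errors (Theorem 16).

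Section 2 introduces the model, and Section 3 develops the general theory. Section 4 treats own-lag models, and Section 5 concludes. The proofs are in Appendix A.

## 2. Data-Generating Model

Let $Y_t\in\mathbb R^d$ be the outcomes at visits $t=0,\dots,T$. Outcome $l$ has direct effects up to a known lag $L_l\ge1$. Let $X_t$ list the variables $Y_{t-s,l}$ with $1\le s\le L_l$, and put $L=\max_l L_l$. For $t\ge L$,

$$
Y_{tj}=F_j(Y_{t,-j},X_t,U_{tj}),\qquad j=1,\dots,d. \tag{1}
$$

The functions $F_j$ are unknown. The errors $U_{tj}$ may be dependent across both outcomes and visits, which represents persistent hidden confounding. Baseline covariates can be included by conditioning. We assume that $(Y_0,\dots,Y_{T-1})$ has full support, but we do not assume stationarity. Smooth means infinitely differentiable.

**Assumption 1 (Unique Solvability)** *There are smooth functions $r_j(y,x)$ such that $y_j\mapsto r_j(y,x)$ is a diffeomorphism of $\mathbb R$ with inverse $F_j(y_{-j},x,\cdot)$. For every $x$, the map $r(\cdot,x)=(r_1,\dots,r_d)(\cdot,x)$ is a diffeomorphism of $\mathbb R^d$.*

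We denote its inverse by $f(x,\cdot)$. Thus $U_t=r(Y_t,X_t)$ and $Y_t=f(X_t,U_t)$. Write $X=X_T$, and let $W$ collect all other outcomes observed before visit $T$.

**Assumption 2 (Finite-Dimensional Forecasts)** *Given $(X,W)=(x,w)$, the error $U_T$ has density $q(\cdot\mid\theta(x,w))$. Here $q$ is smooth and positive on $\mathbb R^d\times\mathbb R^k$, the map $\theta$ is smooth, and $\partial\theta/\partial w$ has rank $k$ on a dense set.*

The objects $k$, $q$ and $\theta$ are unknown. We call the densities $q_\theta=q(\cdot\mid\theta)$ the *forecasts*.

**Remark 1** *The main case is that of Markov errors of order $m$. By this we mean that $T\ge L+m$ and that $U_T$ has a smooth positive density $q(\cdot\mid\theta)$ given the earlier outcomes, with $\theta=(U_{T-1},\dots,U_{T-m})$. The vectors $O_s=(Y_{T-s-L_l,l})_{l=1}^d$, $1\le s\le m$, are part of $W$, and $U_{T-s}$ depends only on $X,O_1,\dots,O_s$. Hence $\partial\theta/\partial(O_1,\dots,O_m)$ is block triangular. Each diagonal block is the derivative of $r$ with respect to its oldest lags. Assumption 2 holds whenever this $d\times d$ matrix is invertible on a dense set.*

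Write $z=(y,x)$, and let $S_j$ be the set of coordinates of $z$ on which $r_j$ depends. The causal graph $\mathcal G$ has an edge $z_i\to y_j$ for each $z_i\in S_j\setminus\{y_j\}$. Its instantaneous part may contain arbitrary overlapping cycles.

**Definition 2 (Instrumental Variable)** *A coordinate of $x$ is an instrumental variable for outcome $j$ if it belongs to $S_j$ and to no other $S_l$.*

**Remark 3** *This is the graphical definition of Jin et al. (2025). As in their work, a declared instrument is prior knowledge and is imposed on every competing model. Here it need not be independent of any error.*

## 3. Causal Identification Theory

We first define the conditions that we need. We then state the main theorem, show when its conditions hold, and explain the identification strategy.

### 3.1 Preliminaries

**Definition 4 (Equivalence and Relabeling)** *Two models $\mathcal M$ and $\widetilde{\mathcal M}$ with the same lags $L_l$ are equivalent if they give the same law of $(Y_0,\dots,Y_T)$. The second is a relabeling of the first if, in addition, $\tilde r_j=h_j\circ r_j$ for diffeomorphisms $h_j$ of $\mathbb R$.*

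A relabeling changes only the scale on which each error is measured. It preserves the graph and the solutions of (1) under every intervention, so identification up to relabeling is the strongest possible conclusion.

**Definition 5 (Rigidity)** *The forecasts are rigid if, for every nonempty open set $O\subset\mathbb R^k$, the only smooth vector field $a$ on $\mathbb R^d$ satisfying*

$$
\operatorname{div}(a\,q_\theta)\in\operatorname{span}\{\partial_{\theta_1}q_\theta,\dots,\partial_{\theta_k}q_\theta\}\quad\text{for all }\theta\in O \tag{2}
$$

*is $a=0$.*

Condition (2) says that moving the errors along $a$ turns forecasts into other forecasts, to first order. Rigidity concerns $q$ alone and places no restriction on the mechanisms.

**Definition 6 (Non-Cancelling Model)** *A model is non-cancelling if, for each coordinate $z_i$ and a dense set of $u$, the functions $\{\partial r_j/\partial z_i: z_i\in S_j\}$ are linearly independent on the level set $\{z:r(z)=u\}$.*

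This is a variability condition of the kind used in sparse nonlinear ICA (Lachapelle et al., 2022; Zheng et al., 2022), and our use of it follows their argument.

A permutation $\pi$ is *admissible* if $y_j\in S_{\pi(j)}$ for every $j$. Let $\mathcal G_\pi$ be the graph obtained by replacing each $S_j$ with $S_{\pi(j)}$. These graphs form the ICA equivalence class studied by Jin et al. (2025). An edge $y_j\to y_l$ is *irreversible* if $y_j\mapsto r_l(y,x)$ fails to be a diffeomorphism of $\mathbb R$ for some value of the other arguments. Bounded effects and non-monotone effects are examples.

### 3.2 Main Results

**Theorem 7 (Causal Identification)** *Let $\mathcal M$ and $\widetilde{\mathcal M}$ be equivalent models satisfying Assumptions 1–2, and suppose that the forecasts of $\mathcal M$ are rigid. Then $\tilde r=h\circ r$ for a diffeomorphism $h$ of $\mathbb R^d$. In particular, the models have the same time-lagged counterfactuals $f(x^*,r(y,x))$. Moreover:*

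*(i) Suppose that every outcome $j$ has an instrumental variable, and that the derivative of $r_j$ with respect to it is nonzero on a dense set. Then $\widetilde{\mathcal M}$ is a relabeling of $\mathcal M$.*

*(ii) Suppose that $\mathcal M$ is non-cancelling. Then $\widetilde{\mathcal G}$ has at least as many edges as $\mathcal G$. In the case of equality, $\widetilde{\mathcal G}=\mathcal G_\pi$ for an admissible $\pi$, and $\widetilde{\mathcal G}=\mathcal G$ if every directed cycle of $\mathcal G$ contains an outcome with an instrumental variable.*

*(iii) In the equality case of (ii), suppose that no $S_j$ contains another. If every directed cycle contains an irreversible edge or an outcome with an instrumental variable, then $\widetilde{\mathcal M}$ is a relabeling of $\mathcal M$.*

The competing model may have a different error law and a different dimension $k$. It need not be rigid or non-cancelling.

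**Remark 8** *With one lag and first-order Markov errors, the theorem uses three visits. This is the minimum: the Markov property does not restrict $(Y_0,U_1)$, so every $r$ fits the law of $(Y_0,Y_1)$. Persistence is also needed. If the errors are independent standard Gaussian vectors and $d\ge2$, one can rotate them by a small angle depending on $x$, changing the counterfactuals but not the data (Benkard and Berry, 2006). Theorem 7 therefore does not contain the result of Jin et al., whose errors are serially independent.*

**Remark 9** *Consider additive equations $r_j=y_j-\sum_i\varphi_{ji}(z_i)$ with the invertibility condition of Remark 1. For a dense set of $u$, the matrix $\partial_xf(x,u)$ has rank $d$ at some $x$, so each $z_i$ ranges over an interval on $\{r=u\}$. The model is thus non-cancelling if, for each $i$, the nonzero functions $\partial r_j/\partial z_i$ are linearly independent on every interval. If also no $S_j$ contains another and the instantaneous effects are bounded, part (iii) identifies the model without any declared instrument.*

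Rigidity is generic in a strong form of the sense of Hunt et al. (1992). One fixed direction of perturbation works for every error law.

**Proposition 10 (Rigidity Is Generic)** *For all $d,k\ge1$ there is a bounded smooth function $\eta(u,\theta)$ with the following property. Let $q$ be any smooth positive family of densities whose $\theta$-derivatives of each order are dominated, locally in $\theta$, by integrable functions. Then the family proportional to $q(u\mid\theta)e^{\varepsilon\eta(u,\theta)}$ is rigid for all but countably many $\varepsilon\in\mathbb R$.*

Rigidity can also be verified for familiar models. The first below has the covariance structure of Bollerslev (1990). The second has a time-invariant confounder, and illustrates Assumption 2 beyond the Markov case.

**Proposition 11 (Two Rigid Models)**

*(i) Let $U_t=\Phi U_{t-1}+\operatorname{diag}(\sigma(U_{t-1}))e_t$, where $e_t\sim\mathcal N(0,R)$ is independent of the past and $\sigma_j(v)^2=\omega_j+\tau_jv_j^2$. The forecasts are rigid for all invertible $\Phi$, positive definite $R$, and positive $\omega_j,\tau_j$.*

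*(ii) Let $L=1$, $T=3$ and $U_t=\mu+e_t$, where the $e_t$ are i.i.d. nondegenerate centered Gaussian vectors independent of $(\mu,Y_0)$. Suppose that $\mu$ takes finitely many values, not all in one affine hyperplane, with smooth positive probabilities given $Y_0$. If $\partial_yr(y_1,y_0)+\partial_xr(y_2,y_1)$ is invertible on a dense set, then Assumption 2 holds with rigid forecasts.*

We now explain the strategy behind Theorem 7. Let $p(y\mid x,w)$ be the observed conditional density of $Y_T$. Define

$$
\xi_i(x,y)=(\partial_{x_i}f)(x,r(y,x)),
$$

the causal effect of $x_i$ on an individual whose outcome is $y$. Although the model is nonlinear, this effect solves a linear equation with observable coefficients.

**Lemma 12 (Identifying Equation)** *Under Assumptions 1–2, for all $(x,w)$ in a dense open set,*

$$
\partial_{x_i}p+\operatorname{div}_y(p\,\xi_i)\in\operatorname{span}\{\partial_{w_1}p,\partial_{w_2}p,\dots\} \tag{3}
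$$

*as functions of $y$. If the forecasts are rigid, then $\xi_i$ is the only smooth field that satisfies (3) on a dense open set.*

Equation (3) splits the observed dependence on $x_i$ into two parts. The causal part transports probability along $\xi_i$, which does not depend on $w$. The confounded part can be reproduced by changing $w$. Rigidity makes the split unique. Integrating $\xi_i$ recovers $r$ up to one transformation $h$, and the exclusion or sparsity conditions then restrict $h$.

## 4. Own-Lag Models and the Limits of Identification

Jin et al. (2025) argued that an outcome's influence on itself usually outlasts its influence on other outcomes. Under this premise, a global argument covers many error laws that are not rigid.

**Definition 13 (Own-Lag Model)** *An own-lag model of order $m$ satisfies Assumption 1 and has Markov errors of order $m$. For each $j$, the oldest lag $Y_{t-L_j,j}$ is an instrumental variable for outcome $j$, and $r_j$ is a diffeomorphism of $\mathbb R$ as a function of that lag.*

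The instantaneous graph and all effects at shorter lags are unrestricted. Call the forecasts *nondegenerate* if $\|q_{\theta_n}-q_\theta\|_1\to0$ implies $\theta_n\to\theta$.

**Theorem 14 (Identification without Genericity)** *Let $\mathcal M$ and $\widetilde{\mathcal M}$ be equivalent own-lag models of order $m$, and suppose that the forecasts of $\mathcal M$ are nondegenerate. If $\widetilde{\mathcal M}$ is not a relabeling of $\mathcal M$, then some diffeomorphism of the error space permutes the forecasts and has an infinite orbit of forecasts that is uniformly separated in $L^1$. In particular, if the set of forecasts is totally bounded in $L^1$, then $\widetilde{\mathcal M}$ is a relabeling of $\mathcal M$.*

For example, let $U_t=\psi(U_{t-1})+e_t$, where $\psi$ is smooth, bounded and injective, and $e_t$ has any smooth positive density. The forecasts are totally bounded because translation is continuous in $L^1$. They are nondegenerate because $\psi^{-1}$ is continuous by invariance of domain. Every own-lag system driven by these errors is therefore identified, including linear systems with Gaussian $e_t$.

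Some condition on the errors is needed in both theorems. The next example is a matrix version of the classical ambiguity between lagged effects and serial correlation (Griliches, 1967).

**Example 15** Let $B$ be any matrix with zero diagonal such that $I-B$ is invertible. Choose small nonzero $\delta,\lambda$, and put $\Phi=\lambda(I-B)^{-1}$. The models

$$
\begin{aligned}
Y_t&=\delta Y_{t-1}+U_t, & U_t&=\Phi U_{t-1}+e_t,\\
Y_t&=BY_t+\lambda Y_{t-1}+\tilde U_t, & \tilde U_t&=\delta\tilde U_{t-1}+(I-B)e_t
\end{aligned}
$$

both reduce to $Y_t=(\Phi+\delta I)Y_{t-1}-\delta\Phi Y_{t-2}+e_t$. They are equivalent for every law of $e_t$, and every outcome has an instrumental variable in both. The first has no instantaneous edges, while the second has an arbitrary instantaneous graph.

We can describe all failures for these errors. For a set $S$ of outcomes and univariate functions $G_j$, write $G(y)=(G_j(y_j))_{j\in S}$.

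**Theorem 16 (Characterization of the Equivalence Class)** *Let $\mathcal M$ be an own-lag model with $L=m=1$ and $U_t=\Phi U_{t-1}+e_t$. Suppose that $\Phi$ is invertible, and that $e_t$ is independent of the past and has a smooth positive density with integrable gradient.*

*Up to relabeling, the other equivalent own-lag models of order one are exactly those with $\tilde r(y,x)=r(y,x)+c(y)$, where $\tilde r$ satisfies Assumption 1 and $c$ has the following form. There are a nonempty set $S$, a $d\times|S|$ matrix $V$ with nonzero columns, diffeomorphisms $G_j,N_j$ of $\mathbb R$, and smooth functions $K=(K_j)_{j\in S}$, such that $c(y)=VG(y)$,*

$$
N_j\big(r_j(y,x)+c_j(y)\big)=G_j(x_j)-K_j(y)\quad\text{for }j\in S, \tag{4}
$$

*and*

$$
\Phi VK(y)-c(y)\ \text{ is constant}. \tag{5}
$$

Equations (4) and (5) imply that $c(Y_t)-\Phi c(Y_{t-1})$ is a function of $\tilde U_t$. Every competing explanation therefore contains an exactly linear autoregression with the confounder's matrix $\Phi$. A mild nonlinearity excludes this.

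**Corollary 17** *In Theorem 16, let $r_j(y,x)=R_j(y)-D_j(x_j)$. If the functions $1,R_1(y),\dots,R_d(y),D_1(y_1),\dots,D_d(y_d)$ are linearly independent, then every equivalent own-lag model of order one is a relabeling. This holds, in particular, if the instantaneous effects are linear and no $D_j$ is affine.*

## 5. Conclusion

Persistent confounding removes the exogeneity of lagged outcomes, but it also makes older outcomes informative about the errors. We showed that this information generically identifies nonparametric systems with instantaneous feedback. For own-lag models, it suffices that the error dynamics be bounded and nondegenerate, and the failures under first-order linear error dynamics have an explicit form.

Several questions remain. The results assume known maximal lags and one invertible scalar error per equation. They concern population distributions, and estimation from (3) is likely to be difficult when the forecasts are nearly symmetric. Finally, Theorem 16 treats linear error dynamics only. The equivalence class for the other symmetric error laws left open by Theorem 14 has yet to be determined.

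## Appendix A. Technical Proofs

Equivalent models have the same $p(y\mid x,w)$ at every point, since both conditional densities are continuous and $(X,W)$ has full support. We use this throughout.

### A.1 Proof of Theorem 7

By Lemma 12, both models have the same fields $\xi_i$. Define the diffeomorphism $h(u)=\tilde r(f(0,u),0)$. For fixed $x$ and $u$, the curves $s\mapsto f(sx,u)$ and $s\mapsto\tilde f(sx,h(u))$ have the same initial point, and both solve $\dot y=\sum_ix_i\xi_i(sx,y)$. They therefore coincide. This proves $\tilde r=h\circ r$, and the chain rule gives

$$
\partial_{z_i}\tilde r_j(z)=\sum_l(\partial_lh_j)(r(z))\,\partial_{z_i}r_l(z). \tag{6}
$$

(i) Let $z_i$ be the instrument for outcome $l$, and let $j\ne l$. The left side of (6) is zero, and only the $l$th term remains on the right. Hence $(\partial_lh_j)\circ r$ vanishes on a dense set, and by continuity everywhere. Since $r$ is onto, $h$ acts coordinatewise.

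(ii) Suppose that $z_i\in S_l\setminus\tilde S_j$. On a level set $\{r=u\}$, equation (6) is a linear relation with constant coefficients. By Definition 6, $\partial_lh_j(u)=0$ for a dense set of $u$, and hence for all $u$. Thus

$$
\partial_lh_j\not\equiv0\quad\Longrightarrow\quad S_l\subseteq\tilde S_j. \tag{7}
$$

Since $\det Dh(0)\ne0$, there is a permutation $\pi$ with $\partial_{\pi(j)}h_j(0)\ne0$ for all $j$. Then $S_{\pi(j)}\subseteq\tilde S_j$, which proves the inequality between the numbers of edges.

In the case of equality, $\tilde S_j=S_{\pi(j)}$ for all $j$. Since $y_j\in\tilde S_j$, the permutation is admissible. Each nontrivial cycle of $\pi$ is a directed cycle of $\mathcal G$, with edges $y_j\to y_{\pi(j)}$. An instrument for outcome $j$ lies in $\tilde S_j=S_{\pi(j)}$, which forces $\pi(j)=j$. So $\pi$ is the identity if every directed cycle has an instrument.

(iii) By (7), $h_j$ can depend on $u_l$ only if $S_l\subseteq S_{\pi(j)}$, that is, only if $l=\pi(j)$. Hence $\tilde r_j=h_j\circ r_{\pi(j)}$ for a diffeomorphism $h_j$ of $\mathbb R$. By Assumption 1 for $\widetilde{\mathcal M}$, the map $y_j\mapsto r_{\pi(j)}$ is always a diffeomorphism. A nontrivial cycle of $\pi$ would thus have neither an irreversible edge nor an instrument. Therefore $\pi$ is the identity. ∎

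### A.2 Proof of Proposition 10

Put $\nu=d+k+2$. Consider a grid of points $u^i\in\mathbb R^d$ and $\theta^l\in\mathbb R^k$, with indices modulo $\nu$. For a function $\ell(u,\theta)$, form the linear system

$$
(a_i,b_l)\cdot\nabla\ell(u^i,\theta^l)+c_i+e_l=0\quad\text{for all }i,l. \tag{8}
$$

The unknowns are $a_i\in\mathbb R^d$, $b_l\in\mathbb R^k$ and $c_i,e_l\in\mathbb R$, except that $e_0$ is fixed at zero.

*Construction of $\eta$.* Let $\zeta_0=\zeta_1=0$, and let $\zeta_2,\dots,\zeta_{\nu-1}$ be the standard basis of $\mathbb R^{d+k}$. Fix a grid of distinct points. By Hermite interpolation, there is a polynomial $\eta$ in the arctangents of the coordinates with $\nabla\eta(u^i,\theta^l)=\zeta_{i+l}$. It is analytic, and it and all its derivatives are bounded.

For $\ell=\eta$, the equations with $i+l\in\{0,1\}$ give $e_{-i}=e_{1-i}=-c_i$ for every $i$. Hence all $e_l$ and $c_i$ vanish. The remaining equations give $a_i=0$ and $b_l=0$. So (8) has full column rank. Fix a maximal minor $\Delta_\ell$ that is nonzero in this case. Also define

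$$
\Gamma_\ell(u)=\det\big[\nabla_u\ell(u,\theta^l)-\nabla_u\ell(u,\theta^0)\big]_{l=2}^{d+1}.
$$

At the chosen grid, $\Gamma_\eta(u^0)=1$.

*The exceptional set.* Both $\Delta_\eta$ and $\Gamma_\eta(u^0)$ are nonzero analytic functions of the grid. For each rational ball in $\mathbb R^k$, we can therefore choose a grid with all $\theta^l$ in that ball at which both are nonzero. For this grid, choose a countable dense set of points $u$ with $\Gamma_\eta(u)\ne0$.

Let $\ell_\varepsilon=\log q+\varepsilon\eta$. Then $\Delta_{\ell_\varepsilon}$ and $\Gamma_{\ell_\varepsilon}(u)$ are polynomials in $\varepsilon$ with leading coefficients $\Delta_\eta$ and $\Gamma_\eta(u)$. Exclude their roots for all the chosen grids and points. This removes countably many $\varepsilon$.

*Rigidity.* The normalizing constant of the tilted family is smooth by the domination assumption. Suppose that $a$ satisfies (2) for this family on an open set $O$. Dividing by the density gives

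$$
a(u)\cdot\nabla_u\ell_\varepsilon+\operatorname{div}a(u)+b(\theta)\cdot\nabla_\theta\ell_\varepsilon+e(\theta)=0 \tag{9}
$$

for all $u$ and all $\theta\in O$, with some coefficients $b(\theta)$ and $e(\theta)$.

Take the grid chosen for a rational ball inside $O$. Equation (9) gives a solution of (8), with $c_i=\operatorname{div}a(u^i)+e(\theta^0)$ and $e_l=e(\theta^l)-e(\theta^0)$. Hence $b(\theta^l)=0$ and $e(\theta^l)=e(\theta^0)$ for all $l$. Subtracting (9) at $\theta^0$ from (9) at $\theta^l$ now shows that $a(u)=0$ whenever $\Gamma_{\ell_\varepsilon}(u)\ne0$. These points are dense, so $a=0$. ∎

### A.3 Proof of Proposition 11

(i) The forecast $q_v$ is Gaussian with mean $\Phi v$ and covariance $\Sigma(v)$, where $\Sigma_{jl}=R_{jl}\sigma_j\sigma_l$. Suppose that $a$ satisfies (2), and put

$$
P(u,v)=\frac{\operatorname{div}(aq_v)}{q_v}=\operatorname{div}a(u)-a(u)\cdot\Sigma(v)^{-1}(u-\Phi v).
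$$

The $d$ scores $\partial_{v_j}\log q_v$ are linearly independent for every $v$, because the derivative of the mean is invertible. For $v\in O$, the function $P(\cdot,v)$ lies in their span. This means that the determinants of the values of these $d+1$ functions at any $d+1$ points vanish. The determinants are analytic in $v$, so $P(\cdot,v)$ lies in the span for every $v$. In particular, it is a polynomial of degree at most two.

Since $\Sigma$ is even,
$$
P(u,v)-P(u,-v)=2a(u)\cdot\Sigma(v)^{-1}\Phi v.
$$
The vectors $\Sigma(v)^{-1}\Phi v$ span $\mathbb R^d$, because this map has invertible derivative at zero. So $a$ is a polynomial of degree at most two. Let $a^{(2)}$ be its quadratic part. The cubic part of $P$ must vanish, which gives

$$
\sum_{j,l}a^{(2)}_j(u)\,u_l\,(R^{-1})_{jl}\,\sigma_j^{-1}\sigma_l^{-1}=0.
$$

The range of $\sigma$ has nonempty interior, so the coefficient of each $\sigma_j^{-2}$ is zero. Hence $a^{(2)}=0$, and $a(u)=Au+a_0$.

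Write $\operatorname{div}(aq_v)=-b(v)\cdot\nabla_vq_v$. Integrating against $u$ and against $(u-\Phi v)_j^2$ gives

$$
\Phi b(v)=A\Phi v+a_0,\qquad \sum_lA_{jl}R_{lj}\sigma_l\sigma_j=\tau_jv_jb_j(v).
$$

By the first identity, $b_j$ is affine. By the second, it is odd in $v_j$. Thus $b_j(v)=\beta_jv_j$ for a constant $\beta_j$, and the right side of the second identity equals $\beta_j(\sigma_j^2-\omega_j)$. Comparing constant terms as polynomials in $\sigma$ gives $\beta_j=0$. Hence $b=0$, and then $A=0$ and $a_0=0$.

(ii) A linear change of error coordinates preserves the rank condition and rigidity, so we may take the covariance of $e_t$ to be $I$. Let $\mu_l$ be the distinct values of $\mu$, let $\pi_l(y_0)$ be their conditional probabilities, and let $\phi_l$ be the $\mathcal N(\mu_l,I)$ density. By Bayes' rule, the forecast of $U_3$ is proportional to

$$
\sum_l\pi_l(y_0)\,e^{\mu_l\cdot s-|\mu_l|^2}\phi_l,\qquad s=r(y_1,y_0)+r(y_2,y_1).
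$$

Take $\theta=(y_0,s)$ and $w=(y_0,y_1)$. The matrix $\partial\theta/\partial w$ is block triangular, and the hypothesis makes it invertible on a dense set.

Suppose that $a$ satisfies (2). Then $\operatorname{div}(aq_\theta)$ lies in the span of the $\phi_l$ for $\theta\in O$. These $q_\theta$ span all the $\phi_l$, because the functions $e^{\mu_l\cdot s}$ are linearly independent on every open set. Therefore each function

$$
\operatorname{div}(a\phi_l)/\phi_l=\operatorname{div}a-a\cdot u+a\cdot\mu_l
$$

belongs to the space $\mathcal E$ of finite linear combinations of exponentials $e^{\zeta\cdot u}$. The differences of the $\mu_l$ span $\mathbb R^d$, so each $a_j$ is in $\mathcal E$. Then $\operatorname{div}a\in\mathcal E$, and hence $\sum_ju_ja_j\in\mathcal E$. The functions $e^{\zeta\cdot u}$ and $u_je^{\zeta\cdot u}$, over all $\zeta$ and $j$, are linearly independent. It follows that $a=0$. ∎

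### A.4 Proof of Lemma 12

Let $J(x,u)=|\det\partial_uf(x,u)|$. The change-of-variables formula gives

$$
p(f(x,u)\mid x,w)\,J(x,u)=q(u\mid\theta(x,w)).
$$

Liouville's formula states that $\partial_{x_i}J=(\operatorname{div}_y\xi_i)J$. Differentiating in $x_i$ and in $w_l$, and evaluating at $y=f(x,u)$, we obtain

$$
\big(\partial_{x_i}p+\operatorname{div}_y(p\xi_i)\big)J=\nabla_\theta q\cdot\partial_{x_i}\theta,
\qquad
(\partial_{w_l}p)\,J=\nabla_\theta q\cdot\partial_{w_l}\theta. \tag{10}
$$

The set on which $\partial\theta/\partial w$ has rank $k$ is dense and open. On this set, $\partial_{x_i}\theta$ is a linear combination of the vectors $\partial_{w_l}\theta$. This proves (3).

Now let $\tilde\xi_i$ satisfy (3) on another dense open set, and take $(x,w)$ in the intersection of the two sets. Define

$$
a(u)=\big(\partial_uf(x,u)\big)^{-1}(\tilde\xi_i-\xi_i)(x,f(x,u)),
$$

which does not depend on $w$. The transformation rule for divergences gives

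$$
\operatorname{div}_u(aq_\theta)=J\,\operatorname{div}_y\big(p(\tilde\xi_i-\xi_i)\big).
$$

Subtract the two instances of (3) and apply the second identity in (10). This shows that $a$ satisfies the inclusion in (2) at $\theta(x,w^*)$ for all $w^*$ near $w$. These values contain an open set, since $\theta(x,\cdot)$ is a submersion at $w$. Rigidity gives $a=0$. Hence $\tilde\xi_i(x,\cdot)=\xi_i(x,\cdot)$ for a dense set of $x$, and by continuity for all $x$. ∎

### A.5 Proof of Theorem 14

Call a smooth map *triangular* if its $i$th coordinate depends only on the first $i$ arguments and is a diffeomorphism of $\mathbb R$ in the $i$th argument. Such maps form a group.

In the notation of Remark 1, $U_{T-s,j}$ depends only on $X,O_1,\dots,O_{s-1}$ and $O_{s,j}$, and is a diffeomorphism in $O_{s,j}$. For fixed $x$, the map $\theta(x,\cdot)$ of $(O_1,\dots,O_m)$ is therefore triangular, and so is $\tilde\theta(x,\cdot)$. Define

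$$
\alpha_x(u)=\tilde r(f(x,u),x),\qquad
\beta_x=\tilde\theta(x,\cdot)\circ\theta(x,\cdot)^{-1},\qquad
\gamma_x=\beta_0^{-1}\circ\beta_x.
$$

Equivalence says that $\alpha_x$ maps the law $q_\theta$ to the law $\tilde q_{\beta_x(\theta)}$. Consequently,

$$
(\alpha_0^{-1}\circ\alpha_x)_*\,q_\theta=q_{\gamma_x(\theta)}\quad\text{for all }x,\theta. \tag{11}
$$

A diffeomorphism preserves $L^1$ distances between densities. Hence $\gamma_x$ preserves $\operatorname{dist}(\theta,\theta^*)=\|q_\theta-q_{\theta^*}\|_1$. The diagonal derivatives of the triangular map $\gamma_x$ are nonzero, continuous in $x$, and equal to one at $x=0$. They are therefore positive.

If every $\gamma_x$ is the identity, then $\beta_x=\beta_0$ for all $x$. For $j\le d$, the $j$th coordinate of $\beta_0$ is a diffeomorphism $h_j$ of $\theta_j$ alone. Since $(x,O_1)$ ranges over all arguments of $r$, we obtain $\tilde r_j=h_j\circ r_j$, so $\widetilde{\mathcal M}$ is a relabeling.

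Otherwise, some $\gamma=\gamma_x$ moves some $\theta$. Let $i$ be the first coordinate that moves. Along the orbit $\gamma^n(\theta)$, the earlier coordinates stay fixed. The $i$th coordinate evolves by iterating one increasing function, so it is strictly monotone. Thus

$$
|\gamma^n(\theta)-\theta|\ge|\gamma(\theta)_i-\theta_i|>0\quad\text{for all }n\ge1.
$$

By nondegeneracy, there is $\varepsilon>0$ with $\operatorname{dist}(\gamma^n(\theta),\theta)\ge\varepsilon$ for all $n\ge1$. Since $\gamma$ preserves this distance, any two distinct points of the orbit are at least $\varepsilon$ apart. By (11), $\alpha_0^{-1}\circ\alpha_x$ is the required diffeomorphism. A totally bounded set contains no such orbit. ∎

### A.6 Proof of Theorem 16

Let $\widetilde{\mathcal M}$ be an equivalent own-lag model of order one. We use the maps of Appendix A.5. Since $m=1$, each $\beta_x$ acts coordinatewise. After relabeling $\widetilde{\mathcal M}$ by $\beta_0^{-1}$, we may assume that $\beta_0$ is the identity. Let $\phi$ be the density of $e_t$, and let $\mathbf e_j$ be the $j$th basis vector.

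*Step 1: The symmetries are translations.* Since $\nabla\phi$ is integrable,

$$
\lim_{s\to0}\frac{\operatorname{dist}(v,v+s\mathbf e_j)}{|s|}=\|(\Phi\mathbf e_j)\cdot\nabla\phi\|_1\in(0,\infty),
$$

and the limit does not depend on $v$. Each coordinate of the increasing isometry $\beta_x$ therefore has derivative one. So $\beta_x(v)=v+c(x)$, where $c$ is smooth and $c(0)=0$. By the definition of $\beta$, this means that $\tilde r(y,x)=r(y,x)+c(y)$.

By (11), the map $\Psi(u)=\alpha_0^{-1}(\alpha_x(u))-\Phi c(x)$ preserves every translate of $\phi$. That is,
$$
\phi(\Psi(u)-b)\,|\det D\Psi(u)|=\phi(u-b)\quad\text{for all }u,b.
$$
Integrating in $b$ shows that the determinant factor is one. Then $\Psi(u)-u$ is a period of an integrable positive function, so it is zero. We conclude that $\alpha_0^{-1}(\tilde r(y,x))=r(y,x)+\Phi c(x)$. With $C(v)=\Phi^{-1}(\alpha_0^{-1}(v)-v)$, this becomes

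$$
C(\tilde r(y,x))=c(x)-\Phi^{-1}c(y). \tag{12}
$$

*Step 2: Each partial derivative of $c$ has a fixed direction.* Put $v=\tilde r(y,x)$ and $\rho_j=\partial r_j/\partial x_j$. The function $\rho_j$ depends only on $(y,x_j)$ and never vanishes. The pair $(x,v)$ ranges over all of $\mathbb R^{2d}$. Differentiating (12) in $x_j$ at fixed $y$ gives

$$
\rho_j\,\partial_jC(v)=\partial_jc(x).
$$

Let $S=\{j:\partial_jc\not\equiv0\}$. If $S$ is empty, then $\tilde r=r$. For $j\notin S$, both $\partial_jc$ and $\partial_jC$ vanish. For $j\in S$, fix a point $x^*$ with $V_j=\partial_jc(x^*)\ne0$. Taking first $x=x^*$ and then arbitrary $x$, we find smooth, nowhere zero scalar functions $n_j$ and $g_j$ such that

$$
\partial_jC(v)=n_j(v)V_j,\qquad \partial_jc(x)=g_j(x)V_j,\qquad g_j(x)=\rho_j\,n_j(v). \tag{13}
$$

*Step 3: The integrals of $g_j$ and $n_j$ diverge.* Fix $y$ and $x_{-j}$, and vary $x_j$. Only the $j$th coordinate of $v$ changes, and it runs monotonically over $\mathbb R$. By (13),

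$$
\int_{x_j}^\infty|g_j(s,x_{-j})|\,ds=\left|\int_{v_j}^{\pm\infty}|n_j(s,v_{-j})|\,ds\right|,
$$

where the sign is the constant sign of $\rho_j$. The left side depends only on $x$ and the right side only on $v$, so both are constant. If the left side were finite, it would be strictly decreasing in $x_j$. Both sides are therefore infinite. The same argument applies at the other end of the line.

*Step 4: The variables separate.* Take distinct $j,l\in S$. Differentiate the logarithm of the absolute value of the last identity in (13) with respect to $x_l$, and substitute $\rho_l=g_l/n_l$. This gives

$$
\frac{\partial_lg_j}{g_jg_l}(x)=\frac{\partial_ln_j}{n_jn_l}(v).
$$

Both sides equal a constant $\kappa$.

Suppose that $\kappa\ne0$. Then $(\partial_lg_j)V_j=\partial_j\partial_lc=(\partial_jg_l)V_l$ is nonzero, so $V_j$ and $V_l$ are parallel. After rescaling $g_l$, $n_l$ and $\kappa$, we may take $V_l=V_j$. With the other coordinates fixed, $c$ is a constant vector plus $H(x_j,x_l)V_j$, where $\partial_jH=g_j$ and $\partial_lH=g_l$.

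The equation $\partial_j\partial_lH=\kappa\,\partial_jH\,\partial_lH$ says that $\partial_j\partial_le^{-\kappa H}=0$. Hence
$$
e^{-\kappa H}=H_1(x_j)+H_2(x_l).
$$
By Step 3, $H(x_j,\cdot)$ maps onto $\mathbb R$, so the infimum of the left side over $x_l$ is zero for every $x_j$. Thus $H_1$ is constant, which contradicts $g_j\ne0$.

It follows that $\kappa=0$. So $g_j$ depends only on $x_j$, and $n_j$ only on $v_j$. Let $G_j$ and $N_j$ be their antiderivatives vanishing at zero. By Step 3, these are diffeomorphisms of $\mathbb R$. With $V=(V_j)_{j\in S}$, we have $c=VG$ and $C=VN+C(0)$. By (13), $G_j(x_j)-N_j(\tilde r_j(y,x))$ does not depend on $x$, and we call it $K_j(y)$. This is (4). Substituting it into (12) gives (5).

*Step 5: The converse.* Suppose that $\tilde r=r+c(y)$ has the stated form, and let $b_0$ be the constant in (5). Define $A(v)=v+\Phi VN(v)+b_0$. Equations (4) and (5) give

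$$
A(\tilde r(y,x))=r(y,x)+\Phi c(x).
$$

Since $r(\cdot,x)$ and $\tilde r(\cdot,x)$ are diffeomorphisms, so is $A$. The errors $\tilde U_t=U_t+c(Y_t)$ satisfy $A(\tilde U_t)=\Phi\tilde U_{t-1}+e_t$. They are therefore Markov with a smooth positive transition density, and they define an equivalent own-lag model.

This model is not a relabeling. If $\tilde r=h\circ r$, then choosing $x$ with $r(y,x)=0$ would give $c(y)=h(0)$ for every $y$. But $\partial_jc\ne0$ for $j\in S$. ∎

### A.7 Proof of Corollary 17

Suppose that a competing model as in Theorem 16 exists. Differentiating (4) in $x_j$ gives $-N_j'(\tilde r_j)D_j'(x_j)=G_j'(x_j)$. For fixed $x$, the value of $\tilde r_j$ ranges over $\mathbb R$. So $N_j'$ is a nonzero constant $n_j$, and $G_j+n_jD_j$ is constant.

Every coordinate of $c$ therefore lies in $\mathcal D=\operatorname{span}\{1,D_1(y_1),\dots,D_d(y_d)\}$. By (4), $K_j+n_jR_j\in\mathcal D$. By (5), every coordinate of $\sum_{j\in S}n_jR_j(y)\,\Phi V_j$ lies in $\mathcal D$. Since $\Phi V_j\ne0$, this contradicts linear independence.

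If $R(y)=(I-B)y$, the functions $R_j$ span the linear functions. The independence condition then says exactly that no $D_j$ is affine. ∎
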